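# GAP SETS OF THE MODIFIED LAGRANGIAN DUAL FOR THE SUPREMUM OF $m$ CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the set $G$ of linear perturbations for which the minimization of the supremum of $m$ extended real-valued convex functions on a separable Banach space has a gap with the modified Lagrangian dual of Goberna, López and Volle. For $m$ finite or countable, $G$ is a union of $m-1$ differences of weak\* $\sigma$-compact sets. This bound is exact: in $\mathbb R^3$, the cone over any such subset of a circle is a gap set for $m$ functions. For cones over spheres we also determine which sets of failure of strong duality can accompany $G$. With finitely many functions on $\mathbb R^n$, both sets are unions of half-lines. In infinite dimensions this restriction disappears. There we classify the separable gap sets up to homeomorphism and, for compact constraint sets, all the sets where strong duality fails.

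**Key words:** *convex infinite programming, duality gap, difference hierarchy*

**Mathematics Subject Classification:** *90C25; 49N15, 54H05*

## 1 Introduction

Closedness-type criteria decide strong duality for one linear perturbation of a convex problem at a time. We ask which patterns of success and failure can appear as the perturbation varies. For the modified Lagrangian dual of Goberna, López and Volle [4], the answer depends sharply on the number of functions.

Let $X$ be a separable real Banach space, $C\subset X$ a closed convex set, and $(h_t)_{t\in T}$ a family of lower semicontinuous (lsc) proper convex functions on $X$. We speak of a *problem with $m$ functions* when $|T|=m\in\{1,2,\dots,\infty\}$, where $\infty$ means countably infinite. Writing $\mathrm i_C$ for the indicator function of $C$, we always assume that
$$g:=\mathrm i_C+\sup_{t\in T}h_t$$
is proper. Let $S_T$ be the set of finitely supported probability vectors on $T$, and put
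$$L_\xi:=\mathrm i_C+\sum_{t\in\operatorname{supp}\xi}\xi_th_t,\qquad \xi\in S_T.$$
Each $y\in X^*$ gives a primal problem and its modified dual,
$$(P_y)\ \ \inf_X\,(g-y),\qquad\qquad (D_y)\ \ \sup_{\xi\in S_T}\inf_X\,(L_\xi-y).$$
Their values are $-g^*(y)$ and $-\varphi(y)$, where $\varphi:=\inf_\xi L_\xi^*\ge g^*$. We call
$$G:=\{y:\varphi(y)>g^*(y)\},\qquad E:=\{y:L_\xi^*(y)>g^*(y)\ \ \forall\xi\in S_T\}$$
the *gap set* and the *exceptional set*. Thus $G\subset E\subset\operatorname{dom}g^*$, and $y\notin E$ means that $\inf(P_y)=\max(D_y)$.

The set $\mathfrak A:=\bigcup_\xi\operatorname{epi}L_\xi^*$ is convex, and its $w^*$-closure is $\operatorname{epi}g^*$ [4, Section 3]. By [4, Theorem 3.3], $y\notin E$ exactly when $\mathfrak A$ is $w^*$-closed regarding $\{y\}\times\mathbb R$, that is, when $\mathfrak A$ and its closure have the same trace on this line.

The classical dual minimizes $L_\xi-y$ over $\bigcap_t\operatorname{dom}h_t$ only. For finite $T$ it always satisfies strong duality (Lemma 2.1 below), so $G$ and $E$ record exactly what the modification loses.

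**Example 1.1.** In [4, Example 1.1] one has $X=C=\mathbb R^2$, $h_1=e^{x_2}$ and $h_2=x_1+\mathrm i_{\{x_2\ge0\}}$, and a gap is found at $y=0$. For general $y$, the only multiplier that can be feasible is $(1-y_1,y_1)$, and a direct computation gives
$$G=E=\{0\}\times\,]-\infty,1[.$$

Criteria of the type used in [4] are treated systematically in [1] and are extended to relaxed duals in [2]. The two duals are compared further in [5]. Pataki [7] characterizes the semidefinite systems for which strong duality fails for some objective. The papers [9] and [10] study the gap as a function of the perturbation in infinite-dimensional linear programming. We know of no earlier work that determines which sets occur as $G$ or $E$.

Our answer uses the classical difference hierarchy (see [6, Section 22.E]).

**Definition 1.2.** Let $Y$ be a Hausdorff space and $k\in\{0,1,\dots,\infty\}$. The class $\mathcal D_k(Y)$ consists of the sets $\bigcup_{i=1}^k(A_i\setminus B_i)$ with $A_i,B_i\subset Y$ $\sigma$-compact. A pair $(G_0,E_0)$ is *$k$-admissible* if $E_0$ is a countable intersection of $\sigma$-compact sets and there are $\sigma$-compact sets $A_i,B_i$ such that
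$$G_0=\bigcup_{i=1}^k(A_i\setminus B_i)\ \subset\ E_0\ \subset\ \bigcup_{i=1}^kA_i. \tag{1.1}$$

One may always take $B_i\subset A_i$. Every $G_0\in\mathcal D_k(Y)$ belongs to a $k$-admissible pair, with $E_0=\bigcup_iA_i$. For every countable intersection $E_0$ of $\sigma$-compact sets, $(\emptyset,E_0)$ is $1$-admissible. In $X^*$, compactness refers to the $w^*$-topology, while homeomorphisms, interiors and boundaries refer to the norm.

Section 2 shows that $(G,E)$ is always $(m-1)$-admissible (Theorem 2.4), and that both sets are unions of half-lines when $m$ and $\dim X$ are finite (Theorem 2.6). Section 3 contains the main construction: among cones over subsets of a sphere, admissibility is the only restriction (Theorem 3.3). Hence every additional function creates new gap sets in $\mathbb R^3$ (Corollary 3.4). Section 4 removes the half-lines in infinite dimensions and gives the two classifications announced in the abstract (Corollary 4.3 and Theorem 4.4). We do not classify gap sets of arbitrary shape in $\mathbb R^n$.

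## 2 The Admissibility Property

We begin with three lemmas. The first is the theorem of Fan, Glicksberg and Hoffman.

**Lemma 2.1** ([3]). *Let $f_1,\dots,f_k$ be real-valued convex functions on a non-empty convex set $M$, and let $r\in\mathbb R$. If $\max_if_i\ge r$ on $M$, then some convex combination of the $f_i$ is at least $r$ on $M$.*

For a finite non-empty $J\subset T$ and an integer $k\ge|J|$, put
$$g_J:=\mathrm i_C+\max_{t\in J}h_t,\qquad \phi_{J,k}:=\inf\{L_\xi^*:\ \operatorname{supp}\xi=J,\ \ \xi_t\ge1/k\ \ \forall t\in J\}.$$

**Lemma 2.2.** *The infimum defining $\phi_{J,k}$ is attained at each point, and $\phi_{J,k}$ is $w^*$-lsc. Moreover, if $\phi,\psi:X^*\to\mathbb R\cup\{+\infty\}$ are $w^*$-lsc, then $\operatorname{dom}\phi$ and $[\phi>\psi]$ are $\sigma$-compact.*

*Proof.* The multipliers in question form a compact set. For all of them,
$$L_\xi^*(y)=\sup_{x\in\operatorname{dom}g_J}\Big(\langle y,x\rangle-\sum_{t\in J}\xi_th_t(x)\Big),$$
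which is jointly lsc in $(y,\xi)$. This gives the first assertion.

The balls of $X^*$ are compact and metrizable, so $w^*$-closed and $w^*$-open sets are $\sigma$-compact. It remains to write $\operatorname{dom}\phi=\bigcup_{r\in\mathbb Q}[\phi\le r]$ and $[\phi>\psi]=\bigcup_{r\in\mathbb Q}[\phi>r]\cap[\psi\le r]$. $\square$

Let $J(y)$ be the union of the supports of all $\xi\in S_T$ with $L_\xi^*(y)<+\infty$.

**Lemma 2.3.** *If $T$ is finite and $J(y)\ne\emptyset$, then $\varphi(y)=g_{J(y)}^*(y)$.*

*Proof.* Put $J=J(y)$. Averaging finitely many multipliers gives $\eta\in S_T$ with support $J$ and $L_\eta^*(y)<+\infty$. Every $\xi$ with $L^*_\xi(y)<+\infty$ satisfies $L_\xi\le g_J\le g$. Hence $\varphi(y)\ge g_J^*(y)$, and $g_J^*(y)$ is finite.

By Lemma 2.1 there is $\zeta\in S_T$, supported in $J$, such that $L_\zeta-y\ge-g_J^*(y)$ on $\operatorname{dom}g_J$. For $0<\varepsilon<1$, the multiplier $\xi=(1-\varepsilon)\zeta+\varepsilon\eta$ has support $J$, so $\operatorname{dom}L_\xi=\operatorname{dom}g_J$. Therefore
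$$L_\xi^*(y)\le(1-\varepsilon)g_J^*(y)+\varepsilon L_\eta^*(y),$$
and we let $\varepsilon\to0$. $\square$

**Theorem 2.4.** *For every problem with $m$ functions, the pair $(G,E)$ is $(m-1)$-admissible in $X^*$. If $C$ is norm compact, then $X^*\setminus E$ is $\sigma$-compact.*

*Proof.* By Lemma 2.2, $E=\bigcap_{J,k}[\phi_{J,k}>g^*]$ is a countable intersection of $\sigma$-compact sets. If $C$ is norm compact, then $g^*$ is finite and $|g^*(y)-g^*(y')|\le\max_C|y-y'|$. So $g^*$ is $w^*$-continuous on balls, and $X^*\setminus E=\bigcup_{J,k}[\phi_{J,k}\le g^*]$ is $\sigma$-compact.

We now establish (1.1). If $m=1$, then $G=E=\emptyset$.

Let $2\le m<\infty$. The sets
$$\Delta_t:=\{y:t\in J(y)\}=\bigcup_{J\ni t}\bigcup_k\operatorname{dom}\phi_{J,k}$$
are $\sigma$-compact. So are $B_i:=\{y:|J(y)|>i\}$ and
$$A_1:=\bigcap_{t\in T}[g_{\{t\}}^*>g^*],\qquad A_i:=\bigcup_{|J|=i}\Big([g_J^*>g^*]\cap\bigcap_{t\in J}\Delta_t\Big)\quad(2\le i<m).$$
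Clearly $E\subset A_1$. If $|J(y)|\le1$, then $\varphi(y)=\min_tg_{\{t\}}^*(y)$, whence
$$A_1\setminus B_1=\{y\in G:|J(y)|\le1\}.$$
Lemma 2.3 gives $A_i\setminus B_i=\{y\in G:|J(y)|=i\}$ for $2\le i<m$. It also shows that $y\notin G$ when $J(y)=T$. This proves (1.1).

For $m=\infty$, the set $G$ is the union, over rationals $r<r'$, of the differences
$$[g^*\le r]\setminus\bigcup_{J,k}[\phi_{J,k}\le r'].$$
Adding the difference $X^*\setminus X^*$ secures the last inclusion in (1.1). $\square$

**Corollary 2.5.** *Let $S$ be a subset of a $\sigma$-compact complete metric space $Y$. If $S$ is homeomorphic to the gap set of a problem with $m$ functions, then $S\in\mathcal D_{m-1}(Y)$. If $S$ is homeomorphic to an exceptional set, then $S$ is $F_{\sigma\delta}$.*

*Proof.* By Lavrentiev's theorem [6, Theorem 3.9], a homeomorphism between subsets of complete metric spaces extends to a homeomorphism between $G_\delta$ sets. Let $V\supset S$ be the domain of such an extension. The sets $A_i,B_i$ are $F_\sigma$ for the norm. Their preimages therefore have the form $V\cap A_i'$ and $V\cap B_i'$ with $A_i',B_i'$ $\sigma$-compact, and
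$$S=\bigcup_i\big(A_i'\setminus(B_i'\cup(Y\setminus V))\big).$$
In the second case $S$ is a relatively $F_{\sigma\delta}$ subset of $V$, hence $F_{\sigma\delta}$ in $Y$. $\square$

In finite dimensions there are also geometric restrictions. The convex set $\mathfrak A$ then contains the relative interior of its closure $\operatorname{epi}g^*$, so
$$G\cap\operatorname{ri}(\operatorname{dom}g^*)=\emptyset. \tag{2.1}$$
The next theorem explains the half-line in Example 1.1.

**Theorem 2.6.** *Let $X=\mathbb R^n$ and let $T$ be finite. Every point of $E$ is the origin of a half-line contained in $E$, and every point of $G$ is the origin of a half-line contained in $G$.*

*Proof.* For the first assertion let $y\in E$ and $r=g^*(y)$. For the second let $y\in G$ and $g^*(y)<r<\varphi(y)$. In both cases $p:=(y,r)\notin\mathfrak A$. Put $M=\operatorname{dom}g$.

It suffices to find $d=(v,\rho)$ with $v\ne0$ and $\rho=\mathrm i_M^*(v)<+\infty$ such that $p+\lambda d\notin\mathfrak A$ for all $\lambda\ge0$. Indeed, $g^*(y+\lambda v)\le g^*(y)+\lambda\rho$, so we then have
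$$L_\xi^*(y+\lambda v)>r+\lambda\rho\ge g^*(y+\lambda v)+\big(r-g^*(y)\big)\qquad\forall\xi\in S_T.$$

If $M$ has empty interior, some $v\ne0$ takes a constant value $\rho$ on $M$. Since $\mathfrak A$ is convex and misses $p$, one of the vectors $\pm(v,\rho)$ has the required property.

Suppose that $M$ has interior points. Lemma 2.1 gives $\zeta\in S_T$ with $(L_\zeta+\mathrm i_M)^*(y)\le r$. As $M\subset\operatorname{dom}L_\zeta$, the conjugate of this sum is the exact infimal convolution of the conjugates [8, Theorem 16.4]. Thus $L_\zeta^*(y-v)+\mathrm i_M^*(v)\le r$ for some $v$. This says that $p-d\in\mathfrak A$ for $d=(v,\mathrm i_M^*(v))$. In particular $v\ne0$. If $p+\lambda d$ belonged to $\mathfrak A$ for some $\lambda\ge0$, convexity would give $p\in\mathfrak A$. $\square$

**Corollary 2.7.** *Let $X=\mathbb R^n$ and let $T$ be finite. Then $\mathfrak A$ is closed as soon as $E$ is bounded. If $n=1$, then $G=\emptyset$. If $n=2$, then $G$ is a union of at most four open or closed half-lines.*

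*Proof.* A bounded $E$ is empty, and then $\mathfrak A=\operatorname{epi}g^*$. By (2.1), $G$ is a union of half-lines in the relative boundary of a convex set. For $n=1$ there are no such half-lines, and for $n=2$ they lie on at most two lines. $\square$

**Remark 2.8.** Theorem 2.6 fails for countable $T$. On $X=C=\mathbb R$, the functions $h_k(x)=\sup_{|y|\ge1/k}(xy-y^2/2)$, $k\ge1$, give $g(x)=x^2/2$ and $E=\{0\}$.

## 3 The Realization of Admissible Pairs

Let $H\neq\{0\}$ be a separable Hilbert space, and give its unit sphere $\mathbb S$ the norm topology. We work in $Z=\mathbb R\times H$, identified with its dual. Put
$$\mathcal L:=\{(s,v):\|v\|\le s\},\qquad C:=-\mathcal L,\qquad \ell_w:=(1,w),$$
so that $\ell_w(z)=z_0+\langle w,z'\rangle$ for $z=(z_0,z')$. The *cone over* $S\subset\mathbb S$ is
$$\widehat S:=\{s\ell_u:s>0,\ u\in S\}.$$

It is folklore that convexity does not restrict the values of a function on a strictly convex boundary. We use this freedom twice for each function. Its domain will determine the dual value that it offers along each ray of $\widehat{\mathbb S}$. Its values will determine, independently, on which rays it may carry a positive multiplier.

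Let $T=\{0\}\cup T'$, where $T'$ is non-empty, at most countable, and does not contain $0$. Suppose that for each $t\in T'$ we are given:

- compact sets $K_{t,1}\subset K_{t,2}\subset\dots\subset\mathbb S$, possibly empty, with union $R_t$;
- upper semicontinuous (usc) functions $a_{t,k}:\mathbb S\to[0,1]$, increasing in $k$ to a usc function $a_t$.

Suppose also that one of the $a_t$, say $a=a_{t^*}$, majorizes all the others. Define
$$C_t:=\{z:\ell_w(z)+a_t(w)\le0\ \ \forall w\in\mathbb S\},\qquad \beta_t(w):=\sup_{C_t}\ell_w\quad(\|w\|\le1).$$
Then $(-1,0)+C\subset C_t\subset C$ and $-1\le\beta_t\le0$. Finally, set
$$f_{t,k}:=\max\Big\{\sup_{w\in K_{t,k}}\big(\ell_w+a_{t,k}(w)\big),\ \sup_{\|w\|\le1-1/k}\big(\ell_w-\beta_t(w)\big)\Big\},$$
$$h_0:=0,\qquad h_t:=\mathrm i_{C_t}+\sup_{k\ge1}kf_{t,k}\quad(t\in T'). \tag{3.1}$$
These functions are lsc and convex. We have $f_{t,k}\le0$ on $C_t$ and $f_{t,1}\ge\ell_0$, so
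$$z_0\le h_t(z)\le0\qquad(z\in C_t). \tag{3.2}$$
It follows that $g=\mathrm i_{C_{t^*}}$ and $\operatorname{dom}g^*=\mathcal L$.

For $u\in\mathbb S$, let $T(u):=\{t\in T':u\in R_t\}$ and $b(u):=\sup_{t\in T(u)}a_t(u)$, with $b(u)=0$ if $T(u)=\emptyset$.

**Lemma 3.1.** *For the problem (3.1) one has $E\subset\widehat{\mathbb S}$. If $y=s\ell_u$ with $s>0$ and $u\in\mathbb S$, then*
$$g^*(y)=-s\,a(u),\qquad\varphi(y)=-s\,b(u). \tag{3.3}$$
*Moreover, $y\notin E$ if and only if $a(u)=0$, or $a_{t,k}(u)=a(u)$ for some $t\in T(u)$ and some $k$.*

*Proof.* The multiplier concentrated at $0$ gives $L_\xi^*=\mathrm i_{\mathcal L}$. In particular the origin is not in $E$. For $k>s>0$, let $\xi^{t,k}$ have weight $s/k$ at $t$ and weight $1-s/k$ at $0$, so that
$$L_{\xi^{t,k}}\ge sf_{t,k}. \tag{3.4}$$
If $\|w\|<1$ and $k$ is large, (3.4) with $t=t^*$ gives $L_{\xi^{t,k}}^*(s\ell_w)\le s\beta_{t^*}(w)=g^*(s\ell_w)$. Hence $E\subset\widehat{\mathbb S}$.

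Now fix $y=s\ell_u$. For $c,\lambda\ge0$ consider the points $z(c,\lambda):=(-c-\lambda,\lambda u)\in C$. They satisfy
$$\ell_w(z(c,\lambda))=-c-\lambda(1-\langle u,w\rangle), \tag{3.5}$$
and $1-\langle u,w\rangle=\frac12\|u-w\|^2$ when $w\in\mathbb S$. Since $a_t$ is bounded and usc, $z(c,\lambda)\in C_t$ for large $\lambda$ whenever $c>a_t(u)$. Therefore $\beta_t(u)=-a_t(u)$, which gives the formula for $g^*(y)$.

We claim that, for $c>a_t(u)$,
$$\limsup_{\lambda\to\infty}h_t(z(c,\lambda))\le-\mu_t(c),\quad\text{where }\ \mu_t(c):=\inf\{k(c-a_{t,k}(u)):u\in K_{t,k}\} \tag{3.6}$$
and $\inf\emptyset=+\infty$. Choose $c'$ with $a_t(u)<c'<c$. For large $\lambda$ we have $z(c',\lambda)\in C_t$, and so
$$kf_{t,k}(z(c,\lambda))\le-k(c-c')\quad\text{for all }k.$$
The terms with large $k$ thus tend to $-\infty$ uniformly in large $\lambda$, and it is enough to treat each $k$ separately. By (3.5), the second supremum in $f_{t,k}$ is at most $1-c-\lambda/k$, which tends to $-\infty$. The first supremum also tends to $-\infty$ if $u\notin K_{t,k}$. Otherwise its upper limit is at most $a_{t,k}(u)-c$, because $a_{t,k}$ is usc. This proves (3.6).

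Let $\xi\in S_T$ be such that $J:=\operatorname{supp}\xi\setminus\{0\}$ is non-empty. Testing $L_\xi^*(y)$ at the points $z(c,\lambda)$ yields
$$L_\xi^*(y)\ge-sc+\sum_{t\in J}\xi_t\mu_t(c)\qquad\text{for all }c>\max_{t\in J}a_t(u). \tag{3.7}$$
Here every $\mu_t(c)$ is non-negative, and $\mu_t(c)=+\infty$ for $t\notin T(u)$. Hence $\varphi(y)\ge-sb(u)$. Conversely, for $t\in T(u)$ and large $k$, (3.4) gives $L_{\xi^{t,k}}^*(y)\le-sa_{t,k}(u)$. Together with the multiplier concentrated at $0$, this proves (3.3) and the "if" part of the last assertion.

Assume finally that $a(u)>0$ and that $a_{t,k}(u)<a(u)$ for all $t\in T(u)$ and all $k$. We show that $L_\xi^*(y)>-sa(u)$ for every $\xi$. This is clear if $J=\emptyset$ or $J\not\subset T(u)$. Otherwise fix $t\in J$ and an integer $N>s/\xi_t$, and put
$$\varepsilon:=\frac{a(u)-a_{t,N}(u)}N>0,\qquad c:=a(u)+\varepsilon.$$
Then $k(c-a_{t,k}(u))\ge N\varepsilon$ both for $k\ge N$ and for $k<N$. By (3.7),
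$$L_\xi^*(y)\ge-sa(u)+(\xi_tN-s)\varepsilon>-sa(u).\qquad\square$$

The counting argument in the next proof is the usual way of putting a union of differences into decreasing form.

**Proposition 3.2.** *Let $2\le m\le\infty$ and let $(G_0,E_0)$ be $(m-1)$-admissible in $\mathbb S$. Then some problem of the form (3.1), with $m$ functions, has $G=\widehat{G_0}$ and $E=\widehat{E_0}$.*

*Proof.* Take $B_i\subset A_i$ as in (1.1), and write $E_0=\bigcap_jQ_j$ with $(Q_j)$ a decreasing sequence of $\sigma$-compact sets. Intersect $A_i$ and $B_i$ with $Q_i$. Then intersect every $Q_j$ with $A:=\bigcup_iA_i$. These operations preserve (1.1) and the equality $E_0=\bigcap_jQ_j$, and now $A_i\subset Q_i\subset A$.

For a set $S=\bigcup_{j\ge1}S_j$ with $S_j$ compact, let $\chi_S:=\sum_j2^{-j}\mathbf 1_{S_j}$, where $\mathbf 1$ denotes the characteristic function. Then $\chi_S$ is usc, takes values in $[0,1]$, and is positive exactly on $S$. Put
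$$\rho_k:=\sum_{j\le k}2^{-j-1}\chi_{Q_j},\qquad\rho:=\lim_k\rho_k.$$
The function $\rho$ is usc and vanishes off $A$, and
$$\rho_k(u)=\rho(u)\text{ for some }k\iff u\notin E_0. \tag{3.8}$$

We next construct a set $T'$ of cardinality $m-1$, $\sigma$-compact sets $R_t$, and usc functions $\pi_t:\mathbb S\to[0,\frac12]$ with a largest member $\pi$, such that:

(a) $[\pi>0]=A$;

(b) $\sup_{t\in T(u)}\pi_t(u)<\pi(u)$ if and only if $u\in G_0$, where the empty supremum is $0$;

(c) this supremum is attained when $u\in A\setminus E_0$.

If $m$ is finite, let $p(u)$ and $q(u)$ count the sets $A_i$ and $B_i$, respectively, that contain $u$. Then $q\le p$ and $G_0=[q<p]$. For $t\in T':=\{1,\dots,m-1\}$ put
$$R_t:=[q\ge t],\qquad\pi_t:=\sum_{i\le t}2^{-i-1}\chi_{[p\ge i]}.$$
Here $T(u)=\{1,\dots,q(u)\}$, and the positive terms of $\pi(u)=\pi_{m-1}(u)$ are those with $i\le p(u)$. Properties (a)–(c) follow.

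If $m=\infty$, let $T'$ consist of $\mathbb N$ and its finite non-empty subsets. Put
$$\pi_I:=\sum_{i\in I}2^{-i-1}\chi_{A_i},\qquad R_I:=\bigcap_{i\in I}B_i\ \ (I\text{ finite}),\qquad R_{\mathbb N}:=\emptyset.$$
The supremum in (b) is the sum of those terms of $\pi(u)=\pi_{\mathbb N}(u)$ for which $u\in B_i$. Thus (a) and (b) hold. Since $A_i\subset Q_i$, a point outside $E_0$ lies in only finitely many $A_i$, which gives (c).

Apply Lemma 3.1 with $a_{t,k}=\pi_t+\rho_k$, so that $a=\pi+\rho$. There are three cases.

- If $u\notin A$, then $u\notin E_0$ and $a(u)=0$. The ray over $u$ misses $E$.
- If $u\in G_0$, then $b(u)<a(u)$ by (b). The ray lies in $G$.
- If $u\in A\setminus G_0$, then $T(u)\ne\emptyset$ and $b(u)=a(u)>0$, so the ray misses $G$. By (c) and (3.8), it misses $E$ if $u\notin E_0$ and lies in $E$ otherwise. $\square$

**Theorem 3.3.** *Let $n\ge3$, $1\le m\le\infty$, and let $G_0,E_0$ be subsets of the unit sphere $\mathbb S$ of $\mathbb R^{n-1}$. The following statements are equivalent:*

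*(i) Some problem with $m$ functions on $\mathbb R^n$ has $G=\widehat{G_0}$ and $E=\widehat{E_0}$.*

*(ii) The pair $(G_0,E_0)$ is $(m-1)$-admissible.*

*In particular, $\widehat{G_0}$ is a gap set for $m$ functions if and only if $G_0$ is a union of $m-1$ differences of $F_\sigma$ sets. For every $m\ge2$, $\widehat{E_0}$ is an exceptional set for $m$ functions if and only if $E_0$ is $F_{\sigma\delta}$.*

*Proof.* For (i)$\Rightarrow$(ii), intersect the sets given by Theorem 2.4 with the compact set $\{1\}\times\mathbb S$. The converse is trivial for $m=1$ and is Proposition 3.2 otherwise. The last assertions follow from the observations after Definition 1.2. $\square$

Thus two functions already give all the exceptional sets of this shape. Gap sets behave differently.

**Corollary 3.4.** *For every finite $m\ge2$ there is a problem with $m$ functions on $\mathbb R^3$ whose gap set is not homeomorphic to the gap set of any problem with fewer functions on any separable Banach space.*

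*Proof.* Put $k=m-2$ and let $Y$ be a Cantor set in the circle. By Theorem 3.3 and Corollary 2.5, it suffices to find $G_0\in\mathcal D_{k+1}(Y)\setminus\mathcal D_k(Y)$. For $k=0$ a point will do. For $k\ge1$ we recall the classical diagonal argument.

There is a $\sigma$-compact set $U\subset Y\times Y$ whose sections $U_c$ are all the $\sigma$-compact subsets of $Y$ [6, Theorem 22.3]. Fix a homeomorphism $c\mapsto(c_1,\dots,c_{2k})$ of $Y$ onto $Y^{2k}$. The sets $V_c:=\bigcup_{i\le k}(U_{c_i}\setminus U_{c_{k+i}})$ exhaust $\mathcal D_k(Y)$, so $G_0:=\{c:c\notin V_c\}$ is not in $\mathcal D_k(Y)$.

On the other hand, $Y\setminus G_0\in\mathcal D_k(Y)$. If $p,q$ are counting functions for $Y\setminus G_0$ as in the proof of Proposition 3.2, then
$$G_0=[p=q]=\bigcup_{j=0}^k\big([q\ge j]\setminus[p\ge j+1]\big)\in\mathcal D_{k+1}(Y).\qquad\square$$

Dimension three is the least possible here, since Corollary 2.7 leaves only finitely many topological types of gap sets in the plane.

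**Remark 3.5.** If only the gap set is prescribed in Theorem 3.3, each $h_t$ can be taken to be a Lipschitz convex function plus the indicator of a closed convex set. To see this, replace $\sup_kkf_{t,k}$ in (3.1) by
$$\sup_{k\ge1}\ \sup_{w\in K_{t,k}\cup\{0\}}(\ell_w-k).$$
This function is negative on $C$, so $g$ is unchanged. If $u\notin R_t$, it tends to $-\infty$ along $z(c,\lambda)$. If $u\in K_{t,k}$, a small weight $\varepsilon$ at $t$ and the weight $1-\varepsilon$ at $0$ give $L_\xi^*(s\ell_u)\le-(s-\varepsilon)a_t(u)+\varepsilon k$. Hence (3.3) remains valid. There is no gap at the origin, and none in the interior of $\mathcal L$ by (2.1).

## 4 Infinite-Dimensional Spaces

In this section $X$ is infinite-dimensional. We map $X^*$ onto a dense affine subspace of a Hilbert space that meets each ray from the origin at most once. The half-lines of Section 3 then become points.

**Lemma 4.1.** *Let $Z$ be a separable infinite-dimensional Hilbert space and $e\in Z\setminus\{0\}$. There is an injective compact operator $\Lambda:Z\to X$ such that the map $\Theta y:=\Lambda^*y+e$ has the following properties.*

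*(i) $\Theta$ has dense range, does not vanish, and is $w^*$-to-norm continuous on balls. If $\Theta y=\lambda\Theta y'$ with $\lambda\in\mathbb R$, then $y=y'$.*

*(ii) Suppose that a problem on $Z$ has gap set $G$ and exceptional set $E$, and that every $\mathrm i_C+h_t-e$ has bounded sublevel sets. Then some problem on $X$, with the same index set and with constraint set $\operatorname{cl}\Lambda C$, has gap set $\Theta^{-1}(G)$ and exceptional set $\Theta^{-1}(E)$.*

*Proof.* Let $(x_j)$ be dense in the unit ball of $X$. The operator $(\alpha_j)\mapsto\sum_j2^{-j}\alpha_jx_j$ on $\ell_2$ is compact and has dense range. Restrict it to the orthogonal complement of its kernel, which we identify with $Z$, to obtain $\Lambda$. The compact operator $\Lambda^*$ is not onto. After composing $\Lambda$ with a unitary operator, we may therefore assume that $e\notin\Lambda^*X^*$.

(i) The operator $\Lambda^*$ is injective, has dense range, and is $w^*$-to-norm continuous on balls. The choice of $e$ gives $\Theta y\ne0$. If $\Theta y=\lambda\Theta y'$, then $(1-\lambda)e\in\Lambda^*X^*$, so $\lambda=1$ and $y=y'$.

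(ii) Define $\tilde h_t(\Lambda z):=(\mathrm i_C+h_t)(z)-\langle e,z\rangle$, and $\tilde h_t:=+\infty$ off $\Lambda Z$. The sublevel sets of $\tilde h_t$ are images of weakly compact sets, so $\tilde h_t$ is lsc. It is also proper and convex. For the new problem,
$$\tilde L_\xi(\Lambda z)=L_\xi(z)-\langle e,z\rangle,\qquad\tilde g(\Lambda z)=g(z)-\langle e,z\rangle,$$
and both functions equal $+\infty$ off $\Lambda Z$. Hence $\tilde L_\xi^*=L_\xi^*\circ\Theta$ and $\tilde g^*=g^*\circ\Theta$. $\square$

**Theorem 4.2.** *There is a closed convex neighborhood $W\ne X^*$ of the origin whose boundary $\Sigma$ has the following property. For $1\le m\le\infty$, two sets $G_0,E_0\subset\Sigma$ are the gap set and the exceptional set of a problem with $m$ functions on $X$ if and only if $(G_0,E_0)$ is $(m-1)$-admissible.*

*Proof.* Necessity is Theorem 2.4, and the case $m=1$ is trivial.

Apply Lemma 4.1 with $Z=\mathbb R\times\ell_2$ and $e=(2,0)$, and put $W:=\Theta^{-1}(\mathcal L)$. Since $e\in\operatorname{int}\mathcal L$, the set $W$ is a neighborhood of the origin and $\Sigma=\Theta^{-1}(\widehat{\mathbb S})$. By Lemma 4.1(i), $W\ne X^*$ and $\Sigma$ is $\sigma$-compact.

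Define $\theta:\Sigma\to\mathbb S$ by $\theta(y)=v/s$, where $\Theta y=(s,v)$. This map is injective and continuous on compact sets. Given an admissible pair in $\Sigma$, intersect all the sets in Definition 1.2 with $\Sigma$ and apply $\theta$. It follows that $(\theta G_0,\theta E_0)$ is $(m-1)$-admissible in $\mathbb S$.

Proposition 3.2 realizes the cones over these two sets. By (3.2), and because $h_0=0$, we have
$$h_t(z)-2z_0\ge-z_0\ge\|z\|/\sqrt2\qquad(z\in C,\ t\in T).$$
So Lemma 4.1(ii) applies. As $\theta$ is injective, the preimages of the two cones under $\Theta$ are $G_0$ and $E_0$. $\square$

Every separable metrizable space embeds in the Hilbert cube, so the next result classifies the separable gap sets and exceptional sets topologically.

**Corollary 4.3.** *Let $2\le m\le\infty$. A subset of the Hilbert cube is homeomorphic to the gap set of a problem with $m$ functions on $X$ if and only if it is a union of $m-1$ differences of $F_\sigma$ sets. It is homeomorphic to the exceptional set of such a problem if and only if it is $F_{\sigma\delta}$.*

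*Proof.* Necessity is Corollary 2.5. For sufficiency, by Theorem 4.2 we only need a norm compact copy of the cube in $\Sigma$. Take a closed affine hyperplane that misses the origin and contains a point of $\Sigma$. A small ball of this hyperplane around that point contains a copy of the cube. Division by the gauge of $W$ maps the ball continuously and injectively into $\Sigma$. $\square$

For compact constraint sets, the exceptional sets can be described exactly, with no restriction on their position.

**Theorem 4.4.** *For $E_0\subset X^*$, the following statements are equivalent:*

*(i) $X^*\setminus E_0$ is $\sigma$-compact.*

*(ii) $E_0$ is the exceptional set of a problem with two functions and a norm compact constraint set.*

*(iii) $E_0$ is the exceptional set of a problem with at most countably many functions and a norm compact constraint set.*

*Proof.* The implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) is part of Theorem 2.4.

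Assume (i). Apply Lemma 4.1 with $Z=\ell_2$ and any $e\ne0$. The map $\theta:=\Theta/\|\Theta\|$ is injective, and $\theta(X^*\setminus E_0)$ is the union of an increasing sequence of compact subsets $K_k$ of the unit sphere. Let $\mathbb B$ be the closed unit ball of $Z$, and take
$$C:=2\mathbb B,\qquad h_0:=0,\qquad h_1:=\mathrm i_{\mathbb B}+\max\Big\{-1,\ \sup_k\sup_{w\in K_k}k(\langle w,\cdot\rangle-1)\Big\}.$$
Then $g=\mathrm i_{\mathbb B}$. Let $y=su$ with $s>0$ and $\|u\|=1$, so that $g^*(y)=s$.

If $u\in K_k$, where we may assume $k>s$, the weight $\xi_1=s/k$ gives $L_\xi^*(y)\le s$. So $y\notin E$.

Suppose that $u\notin\bigcup_kK_k$. The weight $\xi_1=0$ gives $L_\xi^*(y)=2s>s$. If $\xi_1>0$, fix an integer $N>s/\xi_1$ and consider $z=(1-\varepsilon)u$ with $0<\varepsilon<1$. The terms of $h_1(z)$ with $k\ge N$ are at most $-N\varepsilon$. The others are bounded above by a negative constant independent of $\varepsilon$, because $u\notin K_N$. For small $\varepsilon$ we obtain $h_1(z)\le-N\varepsilon$, and hence
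$$L_\xi^*(y)\ge s(1-\varepsilon)+\xi_1N\varepsilon>s.$$
So $y\in E$.

Since $\theta$ is injective, $\Theta^{-1}(E)=E_0$. The set $\Lambda C$ is norm compact, and Lemma 4.1(ii) gives (ii). $\square$
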